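# Shuffling Saves Copies in Polynomial-Time Online Shadow Tomography, Assuming Quantum-Secure Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online shadow tomography, $m$ two-outcome measurements arrive one at a time, and the accepting probability of each on an unknown state must be estimated before the next is seen. Bene Watts and Bostanci suggested that a random order might avoid lower bounds against online algorithms. We prove a version of this for polynomial-time protocols at constant accuracy.

First, if quantum-secure pseudorandom generators exist, such protocols need $m^{1/2-\alpha}$ copies for every $\alpha>0$, on states of $\mathrm{poly}(m)$ qubits. This holds even when the measurements and their order are fixed in advance, a setting in which $O(\log m)$ samples suffice classically. The exponent $1/2$ is optimal. Against protocols making polynomially many black-box calls to the measurement circuits, the lower bound is unconditional.

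Second, if the same unknown list arrives in uniformly random order, a polynomial-time protocol answers every query using $m^{1/4}\,\mathrm{polylog}(m)$ copies. This holds in every dimension and needs no assumption.

## 1 Introduction

The damage done by a sequence of quantum measurements depends on their order. Bene Watts and Bostanci [BB24] proved that a random order rules out the anti-Zeno effect on average.

**Lemma** (Gentle Random Measurement Lemma [BB24], informal). *If a sequence of randomly chosen projective measurements contains an accept with probability $p$, then conditioned on all of them rejecting, the average state moves by $O(\sqrt p)$.*

In Section 6.4 of that paper they suggest a larger role for randomness. In differential privacy, a trusted shuffler can lower sample complexity, and they propose that it might do the same for *shadow tomography* [Aar18]. This is the task of estimating $\mathrm{Tr}[M_1\rho],\dots,\mathrm{Tr}[M_m\rho]$ from few copies of $\rho$.

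Two versions of the task are now fairly well understood at constant accuracy.

1. **The whole list is known at the start.** Then $O(\log^2m)$ copies suffice in any dimension [JHL26, GPSTW26]. In polynomial time, $O(\log^5m)$ copies suffice [Li26].
2. **Each measurement is chosen after seeing the earlier answers.** Then $O(\sqrt m)$ copies suffice [COPW26]. In large dimension this is optimal even classically [HU14, SU15]. Online protocols with polylogarithmic dependence on $m$ [AR19, BO21, COPW26] pay for the dimension and maintain an exponentially large hypothesis.

Order matters between these two cases, when the list is fixed in advance but revealed one measurement at a time. Classically this costs nothing, since empirical averages over $O(\log m)$ samples work in every order. A quantum protocol, however, must measure without knowing what it will need to preserve. The best dimension-free bound we know of for a polynomial-time protocol is $O(\sqrt m)$, whether or not the list is shuffled ([COPW26], improving on [Sin25]; see [Li26, Table 2] for the running time).

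We show that this bound is essentially optimal for a worst-case order, under a standard assumption, and that shuffling improves it quadratically.

### 1.1 Results

Measurements are given by circuits. Section 2 defines the model.

**Theorem 1** (Fixed Orders Are Hard). *Assume that quantum-secure pseudorandom generators exist. For every $\alpha>0$ there is a polynomial $S$ with the following property. Suppose a polynomial-time online protocol is $\frac1{100}$-accurate with probability at least $2/3$ on every instance with $m$ measurements and size at most $S(m)$, presented in its given order. Then it uses at least $m^{1/2-\alpha}$ copies for all sufficiently large $m$.*

For efficient protocols this gives two exponential gaps: between online and offline shadow tomography, and between non-commuting and commuting measurements. Neither gap involves an adaptive adversary. In the black-box model no assumption is needed.

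**Theorem 2** (Black-Box Lower Bound). *Suppose an online protocol makes at most $Q\ge1$ black-box calls to the measurement circuits, and is $\frac1{100}$-accurate with probability at least $2/3$ on every instance with $m$ measurements, in its given order. Then, whatever its other computation, it uses*
$$\Omega\left(\frac{\sqrt m}{\log m\,\sqrt{\log(mQ)}}\right)$$
*copies.*

A shuffler gets around the barrier of Theorem 1.

**Theorem 3** (Shuffled Shadow Tomography). *There is an online protocol that, on every instance presented in uniformly random order, is $\epsilon$-accurate with probability at least $1-\delta$. It uses*
$$m^{1/4}\cdot\mathrm{poly}(\log m,1/\epsilon,1/\delta)$$
*copies, independently of the dimension. Its running time is polynomial in $m$, $1/\epsilon$, $1/\delta$ and the size of the instance.*

The probability in Theorem 3 is over both the order and the measurement outcomes. We do not claim that the exponent $1/4$ is optimal. Theorems 1 and 2 do not apply to a protocol that has both full circuit descriptions and unlimited time.

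### 1.2 Techniques

**The lower bound.** The classical adaptive attacks of Hardt and Ullman [HU14] and Steinke and Ullman [SU15] score each sample by its correlation with the answers. When a score becomes large, the adversary makes that sample useless for later queries. Adaptive attacks of this kind also apply to quantum states [AR19].

Our adversary never sees an answer, so we make measurement damage do its job. Each copy hides its data bits among key bits stored in the conjugate basis. A large score implies that some keys have been destroyed, as in the certified deletion scheme of Broadbent and Islam [BI20]. Those keys are needed to unmask all later data in the copy. Using keys at every dyadic time scale ensures that a copy is lost soon after it is overused, which gives the exponent $1/2$.

**The upper bound.** In a shuffled stream, past measurements are a sample of future ones. We build from them a Hamiltonian $H$ that penalizes disagreement with their known values. We average each new measurement over evolution under $H$, so that it nearly conserves $H$. We then perform it weakly on many blocks of copies, as in [Sin25].

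Protecting a single loss observable is the idea behind the offline algorithm of Li [Li26]. That algorithm also removes errors in stages, and we use it as a subroutine on past measurements. State repair [CMSZ21] is a related idea.

The new difficulty is overfitting. A state that interacts coherently with $H$ many times may come to satisfy the past measurements and no others. We view the state as a function of the training sample and define an operator $D$ that measures its degree, in the spirit of the polynomial method [BBCMW01]. A single potential built from $H$ and $D$ then bounds the damage to unseen measurements. Proving this uses the information-theoretic approach to generalization [XR17, CGRFS24] and outlier removal [DV04].

## 2 Notation and Preliminaries

An *instance* consists of a state $\rho$ and circuits $C_1,\dots,C_m$. Its measurements are the projectors $M_i=C_i^\dagger(|1\rangle\langle1|\otimes 1)C_i$, and we write $p_i=\mathrm{Tr}[M_i\rho]$. Circuits with ancillas, and so non-projective measurements, are covered by appending $|0\rangle$ qubits to $\rho$. The *size* of the instance bounds the number of qubits and the number of gates in each circuit.

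An *online protocol* knows $m$ and starts with $N$ copies of $\rho$. In each round it receives one circuit and outputs a classical estimate of its accepting probability. It may keep all past circuits and any quantum memory. It is *$\epsilon$-accurate* if all $m$ estimates have error at most $\epsilon$. The instance never depends on the answers. A *black-box* protocol receives no descriptions, but may call each circuit that has arrived, its inverse, and their controlled versions.

A pseudorandom generator is *quantum-secure* if polynomial-size quantum circuits distinguish its output from uniform with negligible advantage. If one exists, then one exists with any polynomial stretch.

We write $\langle B\rangle_x=\langle x|B|x\rangle$ and use $X,Y,Z$ for the Pauli matrices. Besides Hoeffding's inequality, we use the following results.

- **Gentle measurement** [Win99, ON02]. If $\omega\ge0$, $\mathrm{Tr}\,\omega\le1$ and $\Pi$ is a projector, then $\|\omega-\Pi\omega\Pi\|_1\le2\sqrt{\mathrm{Tr}[(1-\Pi)\omega]}$.
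- **Quantum union bound** [Gao15]. If projectors $\Pi_1,\Pi_2,\dots$ are measured in sequence on $\omega$, some measurement rejects with probability at most $4\sum_s\mathrm{Tr}[(1-\Pi_s)\omega]$.
- **Leftover hashing** [TSSR11]. In a subnormalized classical-quantum state, suppose the classical string can be guessed from the side information with probability at most $P$. Apply a uniformly random $\mathbb F_2$-linear map with $\kappa$ output bits to the string. The result is within $O(\sqrt{2^\kappa P})$ in trace norm of being uniform and independent of the map and the side information.
- **Lieb–Tropp inequality** [Tro12]. For a fixed Hermitian $B$ and independent random Hermitian $B_r$,
$$\mathbb E\,\mathrm{Tr}\exp\Big(B+\sum_rB_r\Big)\le\mathrm{Tr}\exp\Big(B+\sum_r\ln\mathbb E\,e^{B_r}\Big).$$
- **Offline shadow tomography** [Li26, Theorem 2]. Given $t\ge2$ circuits at once, all their accepting probabilities can be estimated to within $\epsilon$, except with probability $\eta$, in polynomial time from $O(\epsilon^{-2}\log^4t\,\log(t/\eta))$ copies.

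## 3 Lower Bounds for Fixed Orders

We first analyze a game in which qubits are delivered one round at a time. We then encode the game in a fixed instance.

### 3.1 A Streaming Game

Let $m=2^L$ with $L\ge2$, let $N\le\sqrt m$, and let $G:\{0,1\}^\kappa\to\{0,1\}^m$. For $\ell\in[L]$, the *level-$\ell$ intervals* are the consecutive blocks of length $2^\ell$ that partition $[m]$. There are $m-1$ intervals in all.

> **Game 1. Estimating Masked Biases**
>
> In each round $t=1,\dots,m$:
>
> 1. The challenger secretly draws $\beta_t$ uniformly from the midpoints of $2^m$ equal subintervals of $[-\frac12,\frac12]$.
> 2. Independently for each *sample* $j\in[N]$, it draws a secret *type* and prepares a qubit.
>    - With probability $\frac12$ the type is *data*. The qubit is a $Z$ eigenstate whose eigenvalue $x_{j,t}\in\{\pm1\}$ has mean $\beta_t$.
>    - With probability $\frac1{2L}$ for each $\ell\in[L]$, the type is $\ell$. The qubit is $|+\rangle$ or $|-\rangle$, according to a uniform *key bit*.
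> 3. For every interval $I$ that ended before round $t$, it applies $X$ to qubit $j$ if bit $t$ of the mask of $(j,I)$ is $1$. It sends the $N$ qubits to the player.
> 4. The player returns $a_t\in[-\frac12,\frac12]$.
> 5. For each $j$ and each interval $I$ ending at $t$, say of level $\ell$, the challenger announces the set $K_{j,I}$ of rounds in $I$ where sample $j$ had type $\ell$. It also announces a uniformly random linear map $\mathbb F_2^{K_{j,I}}\to\mathbb F_2^\kappa$. The *seed* of $(j,I)$ is the image of the key bits under this map. Its *mask* is $G(\text{seed})$. Neither is announced.

The player tries to make $\mathrm{Corr}=\frac1m\sum_ta_t\beta_t$ large. The challenger's messages do not depend on the answers.

For the analysis, put $b_t=a_t(\frac14-\beta_t^2)$, so that $|b_t|\le\frac18$. Define the *score*
$$s_{j,t}=\frac{b_t\,x_{j,t}}{1+\beta_tx_{j,t}}$$
when the type is data, and $s_{j,t}=0$ otherwise. Then $|s_{j,t}|\le\frac14$. Call the pair $(j,I)$ *flagged* if
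$$\sum_{t\in I}s_{j,t}>\theta_I:=L\sqrt{\kappa|I|}.$$

### 3.2 Large Scores Destroy Keys

**Lemma 4.** *Fix $(j,I)$, and stop Game 1 just after the last answer in $I$. Let $\mathsf B$ be the player's memory. Let $\mathsf C$ contain the answers and all of the challenger's variables except the key bits of sample $j$ in $K_{j,I}$.*

*Restrict the joint state to the event that $(j,I)$ is flagged, without renormalizing. Then the seed of $(j,I)$ is within $O(2^{-\kappa})$ in trace norm of being uniform and independent of $\mathsf B$, $\mathsf C$ and its linear map.*

*Proof.* Let $\ell$ be the level of $I$ and $K=K_{j,I}$. The key bits in $K$ have not yet been used in any mask. So the challenger could instead send halves of EPR pairs in those positions, keep the other halves $\mathsf R$, and obtain the key bits now by measuring $\mathsf R$ in the $X$ basis. Let $\omega$ be the state of $\mathsf{BCR}$ restricted to the flagged event, which is determined by $\mathsf C$.

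Consider measuring $\mathsf R$ in the $Z$ basis instead, with outcomes $z_t\in\{\pm1\}$. This is the same as having prepared uniformly random $Z$ eigenstates in those positions. Let $T\subseteq I$ be the rounds where sample $j$ has type data or $\ell$. For $t\in T$, let $y_t$ be $x_{j,t}$ or $z_t$ accordingly.

The messages sent so far depend on the types within $T$ only through $T$ and $y$. Condition on $T$, $y$, the answers, and all challenger variables other than those types. The types within $T$ are then independent, and
$$\frac{\Pr[\text{data}]}{\Pr[\text{type }\ell]}=L(1+\beta_ty_t).$$
Hence the variables $s_{j,t}-Lb_ty_t\mathbf 1[t\in K]$, for $t\in T$, are independent with mean zero. Each has a range of length at most $(2+L)/8\le L/4$. By Hoeffding's inequality, their sum exceeds $\theta_I/2$ with probability at most $e^{-8\kappa}$.

Let $\Pi$ be the projector, controlled on $\mathsf C$, onto the strings $z$ with $L\sum_{t\in K}b_tz_t>\theta_I/2$. We have shown that $\mathrm{Tr}[(1-\Pi)\omega]\le e^{-8\kappa}$. By gentle measurement,
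$$\|\omega-\Pi\omega\Pi\|_1\le2e^{-4\kappa}.$$

Hoeffding's inequality also shows that these strings form at most an $e^{-8\kappa}$ fraction of $\{\pm1\}^K$. So every $X$-basis vector $|k\rangle$ satisfies $\|\Pi|k\rangle\|^2\le e^{-8\kappa}$. For each value of $\mathsf C$, with corresponding component $\omega_c$, and any POVM $\{E_k\}$ on $\mathsf B$,
$$\sum_k\mathrm{Tr}\big[(\Pi|k\rangle\langle k|\Pi\otimes E_k)\,\omega_c\big]\le e^{-8\kappa}\,\mathrm{Tr}\,\omega_c.$$
Thus, in $\Pi\omega\Pi$, the key bits can be guessed with probability at most $e^{-8\kappa}$. Leftover hashing finishes the proof. ∎

### 3.3 Fingerprinting

The *ideal game* is Game 1 with one change: a flagged pair receives a fresh uniformly random mask. The next lemma is a version of the classical fingerprinting argument [SU15].

**Lemma 5.** *In the ideal game, every player has $\mathbb E[\mathrm{Corr}]\le2NL\sqrt{\kappa/m}+o(1)$.*

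*Proof.* Call sample $j$ *alive* in round $t$ if no flagged pair $(j,I)$ ended before $t$. Condition on the history before round $t$, leaving out the unused bits of the uniform masks. Let $f(\beta)$ be the expected answer when $\beta_t=\beta$. This is a polynomial in $\beta$, and differentiating the law of the data bits gives
$$f'(\beta)=\sum_j\mathbb E\left[a_t\,\mathbf 1[\text{sample }j\text{ has type data}]\,\frac{x_{j,t}}{1+\beta x_{j,t}}\right].$$
If $j$ is not alive, its data bit is hidden by a fresh uniform mask bit. Its term then vanishes, because $\mathbb E[x/(1+\beta x)]=0$.

Integration by parts over $[-\frac12,\frac12]$ gives $\int(\frac14-\beta^2)f'=\int2\beta f$. Since $f'$ and $f''$ are $O(N^2)$ there, replacing the integrals by grid averages gives
$$\mathbb E\sum_{j\text{ alive}}s_{j,t}=2\,\mathbb E[a_t\beta_t]+O(N^22^{-m}).\tag{1}$$

Now fix $j$, and let $t^*$ be its last alive round. The rounds before $t^*$ split into at most one interval of each level and at most one single round. None of these intervals is flagged. Therefore
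$$\sum_{t\le t^*}s_{j,t}\le\sum_{\ell=1}^LL\sqrt{\kappa2^\ell}+\tfrac12\le4L\sqrt{\kappa m}.$$
Sum this over $j$, and compare with the sum of (1) over $t$. ∎

**Corollary 6.** *Fix a player. Let $\xi$ bound the advantage against $G$ of every distinguisher that runs this player once and otherwise uses $\mathrm{poly}(m,\kappa)$ operations and at most $Nm$ evaluations of $G$. Then, in Game 1,*
$$\mathbb E[\mathrm{Corr}]\le2NL\sqrt{\kappa/m}+O\big(Nm(2^{-\kappa}+\xi)\big)+o(1).$$

*Proof.* There are fewer than $Nm$ pairs $(j,I)$. Order them by the last round of $I$, breaking ties arbitrarily. In hybrid $r$, the first $r$ pairs follow the rule of Game 1 and the others follow the ideal rule.

Hybrids $r$ and $r-1$ both agree with Game 1 through the last answer of the $r$-th pair's interval. They differ only if that pair is flagged. Its key bits affect the rest of the game only through its seed.

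By Lemma 4, replacing that seed by a uniform one on the flagged event changes $\mathbb E[\mathrm{Corr}]$ by $O(2^{-\kappa})$. Replacing $G(\text{uniform})$ by a uniform string then changes it by at most $\xi$. Indeed, a distinguisher can run the hybrid, use its input as this pair's mask if the pair is flagged, and accept with probability $\frac12+\mathrm{Corr}$. Sum over $r$. ∎

### 3.4 From the Game to a Fixed List

We define a random instance. Draw $\beta_1,\dots,\beta_m$ as in the game. For each *label* $u\in[m^2]$, independently draw the types and linear maps of one sample, and uniformly random one-qubit Paulis $P_{u,1},\dots,P_{u,m}$. These choices are now fixed.

The state $\rho$ is the following mixture. Choose a uniform label $u$ and fresh data and key bits. Prepare the $m$ masked qubits that Game 1 would send for a sample with the types and maps of $u$. Apply $P_{u,t}$ to qubit $t$, and append $|u\rangle$ and blank work qubits.

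The circuit $C_t$ contains, for every label $u$, the Paulis $P_{u,1},\dots,P_{u,t}$ and the announcements for the intervals ending before $t$. Controlled on the label, it removes these Paulis, reads the announced key qubits in the $X$ basis, and computes the masks. (A mask does not change an $X$ eigenstate.) It then unmasks qubit $t$ and accepts if its $Z$ eigenvalue is $+1$.

If $f_t$ is the fraction of labels with type data in round $t$, then $p_t=(1+f_t\beta_t)/2$. So, with probability $1-o(1)$,
$$p_t=\tfrac12+\tfrac14\beta_t+o(1)\quad\text{for all }t.\tag{2}$$

**Lemma 7.** *Suppose an online protocol uses $N\le\sqrt m$ copies and is $\frac1{100}$-accurate with probability at least $2/3$ on these instances. For large $m$, it yields a player for Game 1 with $\mathbb E[\mathrm{Corr}]\ge\frac1{200}$, with polynomial overhead.*

*Proof.* The player draws $N$ uniform labels $u_1,\dots,u_N$. They are distinct except with probability at most $1/m$, and otherwise the player answers $0$ throughout. It identifies label $u_j$ with the challenger's sample $j$, and draws the choices for all other labels itself. It gives the protocol the labels and work qubits, with halves of EPR pairs in place of the padded qubits.

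In round $t$, the player performs a Bell measurement on the challenger's $j$-th qubit and the matching retained EPR half. This teleports the qubit to the protocol up to a uniform Pauli, which the player takes as $P_{u_j,t}$. It can now write down $C_t$. When the protocol returns $\hat p_t$, the player answers $4\hat p_t-2$, clipped to $[-\frac12,\frac12]$.

The Bell measurements commute with the protocol's earlier operations, and the challenger's messages do not depend on the answers. We may therefore regard all the teleportations as performed at the start. So the protocol sees the random instance above, conditioned on its copies having distinct labels.

With probability $1-o(1)$, equation (2) holds, $\frac1m\sum_t\beta_t^2=\frac1{12}+o(1)$, and $\frac1m\sum_t|\beta_t|=\frac14+o(1)$. In that case an accurate run has $|a_t-\beta_t|\le\frac4{100}+o(1)$ for all $t$, so $\mathrm{Corr}\ge\frac1{12}-\frac1{100}-o(1)$. Any other run has $\mathrm{Corr}\ge-\frac18-o(1)$. Finally,
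$$\tfrac23\left(\tfrac1{12}-\tfrac1{100}\right)-\tfrac13\cdot\tfrac18>\tfrac1{200}.\qquad∎$$

*Proof of Theorem 1.* By padding the list we may assume that $m$ is a power of two. We may also assume $\alpha<\frac12$ and $N\le\sqrt m$. Let $\kappa=\lceil m^\alpha\rceil$, and let $G$ be a quantum-secure generator. The instances have polynomial size, and $\xi$ is negligible in $m$. Corollary 6 and Lemma 7 give $N=\Omega(\sqrt{m/\kappa}/L)$, which exceeds $m^{1/2-\alpha}$ for large $m$. ∎

*Proof of Theorem 2.* Let $G$ be a uniformly random function. Each call to a circuit can be implemented with $O(m)$ queries to $G$. So the distinguishers of Corollary 6 make $Q'=O(mQ+Nm)$ queries.

Such a distinguisher has advantage $O(Q'2^{-\kappa/2})$. To see this, let $y$ be uniform and independent of $G$, and change $G$ at a uniform point $\sigma$ to take the value $y$. This turns the distribution of $(G,y)$ into that of $(G,G(\sigma))$. By the hybrid argument of [BBBV97], it changes the accepting probability by $O(Q'2^{-\kappa/2})$ on average.

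Lemmas 4 and 5 hold for every fixed $G$. Take $\kappa$ to be a large constant times $\log(mQ)$, and conclude as before. ∎

## 4 Gentle Filtered Measurements

We now turn to the upper bound. In this section, measurements are drawn independently and uniformly from the unknown list. We construct a *layer*, which takes a stream of guesses and halves the number of wrong ones, up to a logarithmic term.

Fix a stream length $t$, a resolution $\gamma\in(0,1)$ and a failure probability $\eta\in(0,\frac14]$. Put
$$\lambda=\lceil2\gamma^{-1}\ln(2t)\rceil,\qquad k=\lceil2\gamma^{-2}\ln(4t)\rceil.$$
A *block* is $k$ copies of $\rho$. For the analysis, fix a purification $\Psi\in\mathcal H$ of a block. Let $\overline M_i$ be the average of $M_i$ over its $k$ copies. Define the *penalties*
$$h_{i,c}=\min\{1,\ e^{\lambda(|\overline M_i-c|-\gamma)}\},\qquad h_i=h_{i,p_i},\qquad\bar h=\frac1m\sum_ih_i.$$
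They have three properties, the last by Hoeffding's inequality:
$$\mathbf 1\big[|\overline M_i-p_i|\ge\gamma\big]\le h_i,\qquad e^{-1}h_i\le h_{i,c}\le e\,h_i\ \text{ if }|c-p_i|\le\tfrac1\lambda,\qquad\langle h_i\rangle_\Psi\le\tfrac1t.\tag{3}$$
The operator $\bar h$ measures the damage to a random measurement from the list. The protocol does not know it.

To *train* a layer, take $t$ independent uniform indices $i_1,\dots,i_t$. Run offline shadow tomography on them with fresh copies, error $1/(2\lambda)$ and failure probability $\eta$. Round the estimates to the nearest multiples $c_r$ of $1/\lambda$. This gives a *table* $w=((i_r,c_r))_{r\le t}$ and a Hamiltonian
$$H_w=\frac1t\sum_{r=1}^th_{i_r,c_r},\qquad0\le H_w\le1.$$
Call the table *accurate* if $|c_r-p_{i_r}|\le1/\lambda$ for every $r$. Each entry of an accurate table takes one of at most $3m$ values. The estimates may depend on all the indices, so the entries need not be independent.

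### 4.1 Technical Lemmas

A function of the table has *degree at most $d$* if it is a linear combination of functions that each depend on at most $d$ entries. The first lemma discards the few tables on which such a function could concentrate. It is proved in Appendix A.

**Lemma 8.** *Let $\Lambda=C\ln(2mt/\eta)$ for a sufficiently large absolute constant $C$. There is a set $\mathcal W$ of accurate tables, of probability at least $1-2\eta$, with the following property. Let $\mu$ be the law of the table conditioned on $\mathcal W$. Then for every $d\ge0$, every $\varphi$ of degree at most $d$ and every $w\in\mathcal W$,*
$$|\varphi(w)|^2\le\tfrac12e^{\Lambda(d+1)}\,\mathbb E_\mu|\varphi|^2.$$

We call the tables in $\mathcal W$ *good*. The protocol does not need to recognize them.

A pure state of a block that depends on the table is a vector $x\in L^2(\mu)\otimes\mathcal H$. On this space define $(Hx)(w)=H_wx(w)$. Let $V_d\subseteq L^2(\mu)$ consist of the functions of degree at most $d$, with $V_{-1}=\{0\}$. The *degree operator* $D$ has eigenvalue $d$ on $V_d\cap V_{d-1}^\perp$. It commutes with every operator that acts only on $\mathcal H$.

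**Lemma 9** (Low-Degree States Do Not Overfit). *Every unit vector $x\in V_d\otimes\mathcal H$ satisfies*
$$\langle\bar h\rangle_x\le6\langle H\rangle_x+\frac{2\Lambda(d+1)}t,\qquad\langle H\rangle_x\le6\langle\bar h\rangle_x+\frac{3\Lambda(d+1)}t.$$

*Proof.* Let $\sigma=\mathbb E_\mu|x(w)\rangle\langle x(w)|$ and $\Gamma=\frac12e^{\Lambda(d+1)}$. Applying Lemma 8 to $\langle y|x(w)\rangle$ for each $y\in\mathcal H$ gives $|x(w)\rangle\langle x(w)|\le\Gamma\sigma$. We may assume that $\sigma$ is invertible, by adding a multiple of the identity and taking a limit.

The block-diagonal states $\tau=\bigoplus_w\mu(w)|x(w)\rangle\langle x(w)|$ and $\omega=\bigoplus_w\mu(w)\sigma$ satisfy $\tau\le\Gamma\omega$. Their relative entropy is therefore at most $\ln\Gamma$. By the Gibbs variational principle, for any Hermitian operators $B_w$,
$$\mathbb E_\mu\langle x(w)|B_w|x(w)\rangle\le\ln\Gamma+\ln\mathbb E_\mu\mathrm{Tr}\exp(\ln\sigma+B_w).\tag{4}$$

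Let $S_w=\sum_rh_{i_r}$, which depends only on the indices. Since $0\le h_i\le1$,
$$\ln\mathbb E_i\,e^{-h_i}\le-\bar h/2,\qquad\ln\mathbb E_i\,e^{h_i}\le2\bar h.$$
The law of the indices under $\mu$ is at most twice the uniform product law. Take $B_w=t\bar h/2-S_w$ or $B_w=S_w-2t\bar h$. In both cases the Lieb–Tropp inequality bounds the last term of (4) by $\ln2$. So the right side of (4) is at most $\Lambda(d+1)$.

By (3), $e^{-1}S_w\le tH_w\le eS_w$. Both claims follow. ∎

Set $q=\sqrt{t/\Lambda}$, and define the potential
$$\Phi=H+R,\qquad R=(D+1)/q^2.$$
The operator $H$ is Hermitian and raises degree by at most one. So $H=H_-+H_0+H_+$, where the three terms change the eigenvalue of $D$ by $-1$, $0$ and $+1$.

**Lemma 10.** *Let $C_0=2000$. Then $\bar h\le C_0\Phi$. Moreover, $\|[D,H]\|\le1$, and every vector $x$ satisfies*
$$|\langle[D,H]\rangle_x|\le C_0\langle\Phi\rangle_x,\qquad\|[D,H]x\|^2\le C_0\langle\Phi\rangle_x.$$

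*Proof.* Apply the second inequality of Lemma 9 on each eigenspace of $D$. This gives
$$H_0\le6\bar h+3R.\tag{5}$$

Let $W=72$. For $j\ge0$, let $\Pi_j$ project onto the degrees in $(j-W,j]$. Each degree $d$ in this window has $j+1\le W(d+1)$. The first inequality of Lemma 9 therefore gives
$$\Pi_j\bar h\Pi_j\le6\,\Pi_jH\Pi_j+2W\,\Pi_jR\Pi_j.$$
Each degree lies in $W$ windows, and each adjacent pair of degrees lies in $W-1$. Sum over $j$, divide by $W$, and use (5):
$$\bar h\le6\left(1-\tfrac1W\right)H+\tfrac6WH_0+2WR\le6H+\tfrac12\bar h+145R.$$
Thus $\bar h\le290\,\Phi$, and (5) gives $H_0\le C_0\Phi$.

Finally, let $B_\pm=e^{\pm i\pi D/2}He^{\mp i\pi D/2}$. Then $0\le B_\pm\le1$, and
$$B_++B_-=2H_0,\qquad B_+-B_-=2i[D,H].$$
Hence $\|[D,H]\|\le1$. Using $B_\pm^2\le B_\pm$, both $|\langle[D,H]\rangle_x|$ and $\|[D,H]x\|^2$ are at most $\langle H_0\rangle_x$. ∎

### 4.2 One Filtered Measurement

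**Definition 11** (Filtered Measurement). For a projector $A$ on a block, define
$$F=\int_{-q}^qf(u)\,e^{iuH}Ae^{-iuH}\,du,\qquad f(u)=\frac{q-|u|}{q^2}.$$

The function $f$ is a probability density, so $0\le F\le1$. Write $x_u=e^{-iuH}x$, and let $\mathbb E_u$ denote the uniform average over $[-q,q]$.

**Lemma 12** (Gentle Filtered Measurements). *Suppose $q\ge2C_0$ and $0<\theta\le1$. Let $x$ be a unit vector, and put $\phi=\langle\Phi\rangle_x$ and $a^2=\mathbb E_u\|Ax_u\|^2$. Then:*

1. *$\langle\Phi\rangle_{x_u}\le2\phi$ whenever $|u|\le q$.*
2. *Averaged over the two signs, the potential of $e^{\pm i\theta F}x$ is at most $\phi+\dfrac{\theta^2}q\,(25a^2+2C_0\phi)$.*

*Proof.* By Lemma 10, $\big|\frac d{du}\langle\Phi\rangle_{x_u}\big|\le C_0q^{-2}\langle\Phi\rangle_{x_u}$. The first claim follows because $e^{C_0/q}\le2$.

For the second claim, note first that $f\le1/q$, so $\|Fx\|\le2a$. Integration by parts gives
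$$[H,F]=i\int f'(u)\,e^{iuH}Ae^{-iuH}du.$$
Since $|f'|=1/q^2$, we get $\|[H,F]x\|\le2a/q$ and $\|[H,F]\|\le2/q$.

Next, $D$ commutes with $A$, so
$$[D,F]x=\int f(u)\Big([D,e^{iuH}]Ax_u+e^{iuH}A\,[D,e^{-iuH}]x\Big)du,$$
$$[D,e^{-iuH}]x=-i\int_0^ue^{-i(u-v)H}[D,H]\,x_v\,dv.$$
Lemma 10 and the first claim now give $\|[D,F]x\|\le q(2a+\sqrt{2C_0\phi})$ and $\|[D,F]\|\le2q$. Combining the two commutators,
$$\|[\Phi,F]x\|\le\frac{4a+\sqrt{2C_0\phi}}q,\qquad\|[\Phi,F]\|\le\frac4q.$$

Let $g(v)$ be the potential of $y_v=e^{ivF}x$. Then
$$|g''(v)|=|\langle[F,[F,\Phi]]\rangle_{y_v}|\le2\|Fy_v\|\,\|[\Phi,F]y_v\|.$$
For $|v|\le1$ we have $\|Fy_v\|=\|Fx\|\le2a$ and $\|y_v-x\|\le2a$. Taylor's theorem gives
$$\frac{g(\theta)+g(-\theta)}2-g(0)\le\theta^2\cdot2a\cdot\frac{12a+\sqrt{2C_0\phi}}q\le\frac{\theta^2}q(25a^2+2C_0\phi).\qquad∎$$

### 4.3 Repeated Filtered Measurements

Fix a threshold $c^*$. In round $s$, a layer receives a measurement $M_{j_s}$ and a guess $g_s\in\{0,1\}$, where $g_s=1$ asserts that $p_{j_s}>c^*$. The *signed error* of the guess is
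$$e_s=(1-2g_s)(p_{j_s}-c^*).$$
Flipping the guess negates its signed error.

> **Algorithm 1. One Layer**
>
> **Input:** A table $w$, a tolerance $v\ge0$, and $n=\lceil C_1(\Lambda t)^{1/4}\rceil$ fresh blocks, where $C_1$ is a large absolute constant. Measurements and guesses arrive in at most $t$ rounds.
>
> **Output:** A revised guess in each round.
>
> Put $\theta=\pi/(2n)$. In round $s$:
>
> 1. Let $A_s=\mathbf 1[(1-2g_s)(\overline M_{j_s}-c^*)>v+\gamma]$. Let $F_s$ be its filtered version, using $H_w$.
> 2. Prepare a probe qubit in $|0\rangle$. Apply $\exp\big(-i\theta\,Y\otimes\sum_{b=1}^nF_s^{(b)}\big)$, where $F_s^{(b)}$ acts on block $b$.
> 3. Measure the probe. Flip the guess if the outcome is $1$.

**Theorem 13** (A Layer Halves the Errors). *Suppose that the pairs $(j_s,g_s)$ are independent of the layer's table, and are generated without using its blocks or outputs. Suppose also that each $j_s$ is uniform and independent of the earlier pairs. Let $e'_s$ be the signed error of the revised guess. Then, conditioned on the table being good,*
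$$\mathbb E\,\#\{s:e'_s>v+2\gamma\}\le\tfrac12\,\mathbb E\,\#\{s:e_s>v\}+O(\Lambda).$$

*Proof.* If $q<2C_0$, then $t=O(\Lambda)$ and there is nothing to prove. So assume $q\ge2C_0$.

The layer's operations do not depend on its earlier outputs. To find the probability of an error in round $s$, we may therefore trace out the earlier probes in the $Y$ basis. Each earlier round $r$ then applies $e^{\pm i\theta F_r}$ to every block, with one uniform sign shared by all blocks.

Given these signs and the earlier pairs, every block is described by the same unit vector $x^s\in L^2(\mu)\otimes\mathcal H$. Let $\phi_s=\mathbb E\langle\Phi\rangle_{x^s}$. The initial vector is the constant function $\Psi$, which has degree zero. By (3), $\phi_1\le(e+\Lambda)/t\le4\Lambda/t$.

The index $j_s$ is independent of $x^s$. Lemmas 10 and 12 give
$$\mathbb E\,\mathbb E_u\langle h_{j_s}\rangle_{x^s_u}=\mathbb E\,\mathbb E_u\langle\bar h\rangle_{x^s_u}\le2C_0\phi_s.\tag{6}$$
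Also, by (3),
$$A_s\le h_{j_s}\ \text{ if }e_s\le v,\qquad1-A_s\le h_{j_s}\ \text{ if }e_s>v+2\gamma.\tag{7}$$

Write $\pi_s=\Pr[e_s>v]$ and $E=\sum_s\pi_s$. By (6) and (7), the quantity $a^2$ of Lemma 12 has expectation at most $\pi_s+2C_0\phi_s$. Hence
$$\phi_{s+1}\le\phi_s+\frac\zeta t(\phi_s+\pi_s),\qquad\zeta=52C_0\,\theta^2\sqrt{\Lambda t}.$$
Choose $C_1$ so that $\zeta\le1/(60C_0)$. Iterating gives, for all $s\le t$,
$$\phi_s\le e^\zeta(4\Lambda+\zeta E)/t.\tag{8}$$

It remains to count errors. Let $\overline F$ be the average of $F_s$ over the blocks. The guess is flipped with measurement operator $\sin^2(\pi\overline F/2)\le\frac{\pi^2}4\overline F$. It is kept with measurement operator $\cos^2(\pi\overline F/2)\le\frac{\pi^2}4(1-\overline F)$. These two events therefore have probabilities at most $5\,\mathbb E_u\langle A_s\rangle_{x^s_u}$ and $5\,\mathbb E_u\langle1-A_s\rangle_{x^s_u}$.

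We can have $e'_s>v+2\gamma$ only if a guess with $e_s\le v$ is flipped, or a guess with $e_s>v+2\gamma$ is kept. By (6) and (7), this has probability at most $10C_0\phi_s$. Summing (8) over $s$ bounds the expected number of errors by $E/2+O(\Lambda)$. ∎

## 5 Shadow Tomography in Shuffled Order

We first remove all errors from a stretch of the stream, for one threshold.

**Lemma 14.** *Let $J\ge\max\{1,\log_2t\}$. Suppose that $Jt$ independent uniform measurements from the list have already arrived, and that at most $t$ more will follow. For any threshold $c^*$, there is an online procedure whose guesses all have signed error at most $\epsilon$, except with probability $2(J+1)\eta$. It uses $t^{1/4}\,\mathrm{poly}(J,\log m,1/\epsilon,1/\eta)$ copies.*

*Proof.* Put $\gamma=\epsilon/(8J)$. Train $J$ layers on disjoint sets of $t$ past arrivals, using separate copies. Their tables are independent of one another and of the future arrivals. All are good except with probability $2J\eta$. Conditioning on this event preserves the independence.

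Start each round with the guess $0$, and pass it through the layers in order, with tolerances $0,2\gamma,4\gamma,\dots$. No information returns from a layer to an earlier one, so Theorem 13 applies to each layer. After the last layer, the expected number of rounds with $e_s>\epsilon/4$ is at most $B=O(\Lambda)$.

One more test removes the remaining errors. Let $r=\lceil B/\eta\rceil$ and $\Delta=\epsilon/(8r)$. Before the first round, choose $v^*$ uniformly from
$$\{\epsilon/2+4\Delta i:\ i\in[r]\}.$$
A signed error is within $\Delta$ of at most one of these points, and only if it exceeds $\epsilon/4$. So, except with probability $\eta$, no $e_s$ is within $\Delta$ of $v^*$.

Keep one further block of $k'=\lceil\ln(4t/\eta)/(2\Delta^2)\rceil$ copies. In each round, measure $\mathbf 1[(1-2g_s)(\overline M_{j_s}-c^*)>v^*]$ on this block, where $g_s$ is the last layer's guess and the average is now over $k'$ copies. Flip the guess if the measurement accepts.

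These projectors are determined independently of this block. By Hoeffding's inequality and the quantum union bound, every outcome equals $\mathbf 1[e_s>v^*]$, except with probability $4te^{-2k'\Delta^2}\le\eta$. The final signed errors are then at most $v^*\le\epsilon$.

The layers use $Jnk$ copies. Training and the final test use $\mathrm{poly}(J,\log m,1/\epsilon,1/\eta)$ more. ∎

*Proof of Theorem 3.* We first turn the shuffled stream into an independent one. Suppose $r$ list entries have arrived. With probability $r/m$, replay a uniformly chosen old entry internally. Otherwise, request the next entry. This produces independent uniform draws from the list. Except with probability $\delta/3$, every entry appears within $m'=\lceil m\ln(3m/\delta)\rceil$ draws. So it suffices to answer $m'$ independent draws.

Let $J=\lceil\log_2m'\rceil$. Answer the first $J$ draws directly with fresh copies. Divide the rest into phases. A phase that begins after $r$ draws has length $t=\lfloor r/J\rfloor$, and the last phase may be cut short. There are $O(\log^2m')$ phases.

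In each phase, apply Lemma 14 with error $\epsilon/2$, separately for every threshold $c^*\in[0,1]$ that is a multiple of $\epsilon/2$. For each draw, output the least threshold whose guess is $0$, or output $1$ if there is none. If all signed errors are at most $\epsilon/2$, this output is within $\epsilon$ of the accepting probability.

Choose $\eta$ to be a sufficiently small constant times $\delta\epsilon/\log^3m'$. Together with the first $J$ draws, all these runs then fail with probability at most $\delta/3$. The total number of copies is $m^{1/4}\,\mathrm{poly}(\log m,1/\epsilon,1/\delta)$.

Finally, consider the running time. Every function of $\overline M_i$ becomes diagonal after applying $C_i$ to each copy. So each penalty and each $A_s$ can be exponentiated in polynomial time. The Lie–Trotter formula then implements $e^{iuH_w}$ for $|u|\le q$, to any inverse-polynomial error. Replace the integral defining $F_s$ by a polynomial-size Riemann sum. Each term is a multiple of a conjugate of $A_s$, so a second use of the formula implements the probe interaction. Choose these approximations to have total error at most $\delta/3$. ∎

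### 5.1 Commentary on the Two Exponents

Spreading a measurement over $n$ blocks disturbs each block at a rate of about $n^{-2}$. Over the whole stream, each block absorbs the equivalent of about $m/n^2$ full measurements.

In the instances of Section 3, a copy becomes useless after $\kappa\,\mathrm{polylog}(m)$ such disturbances. This forces $n$ to be nearly $\sqrt m$.

In a shuffled stream, filtering for time $q$ limits the increase in the training penalty to about $1/q$ per disturbance. The price is about $q/m$ in overfitting. At $q\approx\sqrt m$, a block survives about $\sqrt m$ disturbances, so $n\approx m^{1/4}$ is enough.

## 6 Open Problems

1. What is the true cost of a shuffled stream in polynomial time? The filter used here balances its two losses at $m^{1/4}$, but we have no polynomial lower bound for a shuffled stream.
2. Our hard states have more than $m$ qubits. Does Theorem 1 hold for states on $m^{\alpha}$ qubits, perhaps under a stronger assumption?
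3. What is the optimal dependence on $\epsilon$ and $\delta$ in the two models?

## A Miscellaneous Proofs

*Proof of Lemma 8.* This is a crude form of outlier removal [DV04]. Let $\nu(w)$ be the probability of an accurate table $w$. The total mass of $\nu$ is at least $1-\eta$. First delete every table with $\nu(w)<\nu_0:=\frac\eta2(3m)^{-t}$. This removes mass at most $\eta/2$.

For $0\le d\le t$, let $v_d(w)\in\{0,1\}^{N_d}$ record which partial assignments to at most $d$ entries agree with $w$. Then $N_d\le(4mt)^d$. The functions of degree at most $d$ are exactly the linear functions of $v_d$. For the current set $\mathcal W$, define
$$G_d=\sum_{w\in\mathcal W}\nu(w)\,v_d(w)v_d(w)^{\mathsf T},\qquad K_d(w)=v_d(w)^{\mathsf T}G_d^{+}v_d(w),$$
where $G_d^+$ is the pseudoinverse. For $w\in\mathcal W$ we have $\nu(w)K_d(w)\le1$. For $\varphi$ of degree at most $d$, Cauchy–Schwarz gives
$$|\varphi(w)|^2\le K_d(w)\sum_{w'\in\mathcal W}\nu(w')|\varphi(w')|^2.\tag{9}$$

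Put
$$\Gamma_d=\frac{2(t+1)}\eta\Big(N_d+N_d^2\ln(N_d/\nu_0)\Big).$$
While some $w$ and $d$ satisfy $K_d(w)>\Gamma_d$, delete $w$ and charge its mass to $d$.

Fix $d$. At most $N_d$ deletions lower the rank of $G_d$. Those of them charged to $d$ have mass at most $1/\Gamma_d$ each.

Between rank drops, consider the product of the nonzero eigenvalues of $G_d$. Deleting $w$ multiplies it by $1-\nu(w)K_d(w)$. This factor is always at most $1$, and it is at most $e^{-\nu(w)\Gamma_d}$ when the deletion is charged to $d$.

The product is at most $N_d^{N_d}$, since $\mathrm{Tr}\,G_d\le N_d$. It is at least $\nu_0^{N_d}$ by the Cauchy–Binet formula, since linearly independent integer vectors have Gram determinant at least $1$. So each of the at most $N_d$ stretches of constant positive rank charges at most $N_d\ln(N_d/\nu_0)/\Gamma_d$ to $d$.

The total charge to $d$ is therefore at most $\eta/(2(t+1))$, and the final set has probability at least $1-2\eta$. On it, $K_d\le\Gamma_d\le\frac12e^{\Lambda(d+1)}$ when the constant in $\Lambda$ is large enough. Since $\mu\ge\nu$ on $\mathcal W$, inequality (9) proves the lemma for $d\le t$. Every function has degree at most $t$, so larger $d$ are covered as well. ∎
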